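# A SHORT PROOF OF THE $N^{-1/3}$ RATE FOR FINITE-DIFFERENCE ESTIMATES OF FINITE MARKOV CHAINS WITH COMMON RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite, irreducible, aperiodic Markov chain whose transition probabilities and costs are twice continuously differentiable in a parameter. Dai (1997) proved that a finite-difference estimate of the derivative of the stationary cost, computed from $N$ transitions with common random numbers, can attain a root mean square error of $O(N^{-1/3})$. The theorem requires the transition matrix of the coupled runs to be analytic in the increment and, at increment zero, to have a single recurrent class, which is aperiodic. We give a short, self-contained proof in which one elementary mixing inequality is applied twice. It yields Dai's variance bound for every run length, and it needs only a Lipschitz bound in place of analyticity.

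**Key words.** Markov chain, simulation, derivative estimation, common random numbers, coupling

**AMS subject classifications.** 60J10, 65C05

## 1. Introduction.

The sensitivity of a stationary performance measure $J(\theta)$ is often estimated by simulating the system for $N$ steps at $\theta$ and at $\theta+\delta$ and forming the difference quotient of the two sample averages. This *finite-difference* (FD) estimate needs a small $\delta$ to have a small bias, but division by $\delta$ magnifies the noise. Driving both runs with *common random numbers* (CRN) can cancel much of that noise. The rate of convergence depends on how much of the cancellation survives over a long run.

Zazanis and Suri (1993) analyzed FD estimates without CRN. L'Ecuyer and Perron (1994) obtained the rate $N^{-1/2}$ with CRN under the smoothness conditions of infinitesimal perturbation analysis. Those conditions typically fail for finite Markov chains, whose paths jump as the parameter varies. For such chains, Dai (1997) showed that independent runs give at best $N^{-1/4}$ in nondegenerate cases. The main result of that paper, its Theorem 3.2, is that CRN achieves $N^{-1/3}$ when the model and the coupling are smooth and two coupled copies with the same parameter eventually merge. The substance of the result is its Lemma 3.2: the difference of the two accumulated costs has variance $O(N\delta)$.

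Dai's proof decomposes this variance into conditional variances of expected future costs. It then uses the perturbation formula of Schweitzer (1968) for the coupled chain, and it differentiates expressions involving the fundamental matrix to show that the future costs nearly cancel when the two runs agree.

The closest later analyses also work with expected future costs, in the form of solutions of Poisson equations. Johndrow and Mattingly (2017, Theorem 5) bounded the mean square difference of the time averages of two maximally coupled nearby chains. The $1/N$ term of their bound has no factor $\delta$, so it does not give the rate above. Darshan, Eberle, and Stoltz (2024) obtained an asymptotic variance of order $1/\delta$ for FD estimates based on a sticky coupling of discretized diffusions. Their noncompact setting lies outside the scope of this paper.

We prove Dai's theorem and variance bound by expanding the square directly. Each term is a present cost difference multiplied by a sum of future ones, and *only one of these two factors needs to be small*. Mixing keeps the conditional mean of the future sum bounded. The same mixing inequality shows that the present difference has mean absolute value $O(\delta)$. No martingale decomposition, Poisson equation, or perturbation formula for stationary distributions is needed.

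The tools are classical, and we prove what we use. The mixing inequality is Doeblin's (see Doob (1953, Chap. V)). Bounding a correlation by an $L^1$ norm times a supremum norm is standard for uniformly mixing sequences (see Billingsley (1968, section 20)). The telescoping comparison of two chains is standard in perturbation theory (Mitrophanov (2005); Rudolf and Schweizer (2018)). A related viewpoint appears in Goodman and Lin (2008), who wrote the asymptotic variance of a coupled estimator as a one-time variance multiplied by an autocorrelation time. Our contribution is the observation that the three tools just listed suffice for Dai's theorem.

Section 2 fixes the notation and proves the mixing inequality. Section 3 proves the variance bound and the theorem, and closes with some remarks. Dai's separate results on lower bounds and regenerative ratio estimates are not reproved here.

## 2. Preliminaries.

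Functions on a finite set are column vectors, and distributions are row vectors. We write

- $e$ for the column vector of ones;
- $\|g\|=\max_z|g(z)|$ and $\operatorname{osc}g=\max g-\min g$ for a function $g$;
- $\|A\|=\max_z\sum_w|A(z,w)|$ for a matrix $A$.

Thus $\|Ag\|\le\|A\|\,\|g\|$, and a stochastic matrix has norm one.

LEMMA 2.1 (Doeblin). *Let $Q_0$ be a finite stochastic matrix with a single recurrent class, which is aperiodic. There is a constant $K$ such that every stochastic matrix $Q$ sufficiently close to $Q_0$ has a unique stationary distribution $\mu$ and satisfies*

$$\sum_{k=0}^{\infty}\|Q^kg-(\mu g)e\|\le K\|g\|\qquad\text{for all } g. \tag{1}$$

*Proof.* Fix a recurrent state $z^*$ of $Q_0$. It can be reached from every state, and by aperiodicity it can be revisited in any sufficiently large number of steps. Hence there are $r\ge1$ and $\varepsilon>0$ with $Q_0^r(z,z^*)>\varepsilon$ for all $z$. The same inequalities hold for every $Q$ near $Q_0$.

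For such $Q$, all values of $Q^rg$ lie between $\varepsilon g(z^*)+(1-\varepsilon)\min g$ and $\varepsilon g(z^*)+(1-\varepsilon)\max g$. So $\operatorname{osc}(Q^rg)\le(1-\varepsilon)\operatorname{osc}g$, and clearly $\operatorname{osc}(Qg)\le\operatorname{osc}g$. If $\mu$ is any stationary distribution of $Q$, then $\mu g=\mu Q^kg$ is an average of the values of $Q^kg$. Therefore

$$\|Q^kg-(\mu g)e\|\le\operatorname{osc}(Q^kg)\le2(1-\varepsilon)^{\lfloor k/r\rfloor}\|g\|.$$

This determines $\mu$, and summing over $k$ gives (1) with $K=2r/\varepsilon$. □

Now let $P(t)$ be a transition matrix on a finite set $\mathcal S$ and $f(x,t)$ a real cost, where $t$ ranges over an open interval. Fix a point $\theta$ of that interval. All constants below may depend on $\theta$. We assume the following.

**(A1)** $P(t)$ and $f(x,t)$ are twice continuously differentiable in $t$, and $P(\theta)$ is irreducible and aperiodic.

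By Lemma 2.1, for $t$ near $\theta$ the matrix $P(t)$ has a unique stationary distribution $\pi_t$, and $P(t)^k\to e\pi_t$. The stationary performance is

$$J(t)=\sum_{x\in\mathcal S}\pi_t(x)f(x,t).$$

It is twice continuously differentiable near $\theta$, by Cramer's rule applied to $\pi_t(I-P(t)+ee^T)=e^T$. To see that this system is nonsingular, suppose $v(I-P(t)+ee^T)=0$. Multiplying by $e$ gives $ve=0$, and then $v=vP(t)=vP(t)^k\to ve\pi_t=0$.

## 3. FD estimates with CRN.

### 3.1. The coupled chain.

Let $\{X_n\}$ and $\{Y_n\}$ be Markov chains with transition matrices $P(\theta)$ and $P(\theta+\delta)$, started from the same fixed state. The FD estimate and its root mean square error are

$$h^{FD}(N,\delta)=\frac1{N\delta}\sum_{n=1}^N\bigl(f(Y_n,\theta+\delta)-f(X_n,\theta)\bigr),$$

$$\operatorname{RMSE}[h^{FD}(N,\delta)]=\bigl(E[(h^{FD}(N,\delta)-J'(\theta))^2]\bigr)^{1/2}.$$

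We use the model of CRN in Dai (1997, section 3.2). The pair $\tilde X_n=(X_n,Y_n)$ is a homogeneous Markov chain on a set $\mathcal A\subset\mathcal S\times\mathcal S$. This set is the same for all small $\delta\ge0$ and contains the diagonal $\mathcal D=\{(x,x):x\in\mathcal S\}$. We denote the transition matrix of the pair by $Q_\delta$; Dai calls it $\tilde P(\theta,\delta)$. At $\delta=0$, runs that start together stay together, so $\mathcal D$ is closed under $Q_0$.

We make two assumptions on the coupling.

**(A2)** There is a constant $\kappa$ such that $\|Q_\delta-Q_0\|\le\kappa\delta$ for all small $\delta\ge0$.

**(A3)** $Q_0$ has a single recurrent class, which is aperiodic.

Assumptions (A1) and (A3) are among the hypotheses of Dai's Lemma 3.2 and Theorem 3.2, and (A2) follows from the analyticity of $Q_\delta$ assumed there. The next two results therefore contain those statements.

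### 3.2. The rate of convergence.

Define the centered cost difference and its sum by

$$H(x,y)=[f(y,\theta+\delta)-J(\theta+\delta)]-[f(x,\theta)-J(\theta)],\qquad S_N=\sum_{n=1}^NH(\tilde X_n).$$

LEMMA 3.1. *Assume* (A1)–(A3) *and $\tilde X_0\in\mathcal D$. There are constants $M,\delta_0>0$ such that, for all $N\ge1$ and $0<\delta\le\delta_0$,*

$$\operatorname{Var}\left[\sum_{n=1}^N\bigl(f(Y_n,\theta+\delta)-f(X_n,\theta)\bigr)\right]\le E[S_N^2]\le MN\delta. \tag{2}$$

*Proof.* The first inequality holds because the sum differs from $S_N$ by a constant.

For the second, take $\delta_0$ small and let $0\le\delta\le\delta_0$. By (A2), (A3), and Lemma 2.1, all the matrices $Q_\delta$, with their stationary distributions $\mu_\delta$, satisfy (1) with one constant $K$. Since $f$ and $J$ are continuously differentiable near $\theta$, there are positive constants $B$ and $\ell$, independent of $\delta$, such that

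$$\|H\|\le B,\qquad |H|\le\ell\delta\ \text{ on }\mathcal D. \tag{3}$$

The laws of $X_n$ and $Y_n$ tend to $\pi_\theta$ and $\pi_{\theta+\delta}$, so $\mu_\delta H=\lim_nE[H(\tilde X_n)]=0$.

*Step 1. Expanding the square.* Count the diagonal terms twice, condition on $\tilde X_n$, and apply (1) to $Q_\delta$ and $H$:

$$E[S_N^2]\le2\sum_{n=1}^N\sum_{k=0}^{N-n}E\bigl[H(\tilde X_n)\,(Q_\delta^kH)(\tilde X_n)\bigr]\le2KB\sum_{n=1}^NE|H(\tilde X_n)|. \tag{4}$$

*Step 2. Comparing with the unperturbed chain.* Put $g=|H|$. Telescoping, together with $(Q_\delta-Q_0)e=0$, gives

$$Q_\delta^ng-Q_0^ng=\sum_{k=0}^{n-1}Q_\delta^{\,n-1-k}(Q_\delta-Q_0)\bigl(Q_0^kg-(\mu_0g)e\bigr).$$

By (A2) and by (1) applied to $Q_0$ and $g$, the right side has norm at most $\kappa\delta KB$. Also $(Q_0^ng)(\tilde X_0)\le\ell\delta$ by (3), because $\tilde X_0\in\mathcal D$ and $\mathcal D$ is closed under $Q_0$. Thus, for every $n$,

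$$E|H(\tilde X_n)|=(Q_\delta^ng)(\tilde X_0)\le(\ell+\kappa KB)\delta. \tag{5}$$

Inserting (5) into (4) proves (2) with $M=2KB(\ell+\kappa KB)$. □

THEOREM 3.1. *Assume* (A1)–(A3) *and $\tilde X_0\in\mathcal D$. With $M$ and $\delta_0$ as in Lemma* 3.1, *there is a constant $C$ such that, for all $N\ge1$ and $0<\delta\le\delta_0$,*

$$\operatorname{RMSE}[h^{FD}(N,\delta)]\le\left(\frac{M}{N\delta}\right)^{1/2}+C\delta. \tag{6}$$

*In particular, for any fixed $c>0$, the choice $\delta=cN^{-1/3}$ gives $\operatorname{RMSE}[h^{FD}(N,\delta)]=O(N^{-1/3})$ as $N\to\infty$.*

*Proof.* By the definition of $S_N$,

$$h^{FD}(N,\delta)-J'(\theta)=\frac{S_N}{N\delta}+\left(\frac{J(\theta+\delta)-J(\theta)}{\delta}-J'(\theta)\right).$$

The first term has $L^2$ norm at most $(M/(N\delta))^{1/2}$ by (2). By Taylor's theorem, the second is at most $C\delta$ in absolute value, where $C=\frac12\max_{[\theta,\theta+\delta_0]}|J''|$. The triangle inequality gives (6). For $\delta=cN^{-1/3}\le\delta_0$, the right side of (6) equals $(\sqrt{M/c}+Cc)N^{-1/3}$. □

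The proof is complete. The remarks below are not needed for it.

*Remark* 3.1. *Comparison with the original argument.*

Dai's decomposition involves the *square* of the expected future cost difference. That function must therefore be shown to be small on $\mathcal D$, uniformly in the horizon, which is the longest step of the original proof. In (4) the function appears only to the first power, next to the small factor $H$, so boundedness is enough.

Two further steps disappear. Inequality (5) holds at each finite time, so no passage between stationary and transient perturbation bounds is required. Moreover, (2) bounds the second moment about the stationary mean, so the initialization bias needs no separate estimate.

*Remark* 3.2. *Different initial states.*

Under (A1)–(A3), the rate holds for any $\tilde X_0\in\mathcal A$. Letting $n\to\infty$ from a diagonal state shows that $\mu_0g\le\ell\delta$. Then (1) gives $\sum_{n=1}^N(Q_0^ng)(\tilde X_0)\le N\ell\delta+KB$, and the same two steps yield

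$$E[S_N^2]\le MN\delta+2K^2B^2.$$

This adds at most $\sqrt2KB/(N\delta)$ to (6), which is $O(N^{-2/3})$ when $\delta=cN^{-1/3}$.

*Remark* 3.3. *Symmetric differences.*

Suppose that $Q_\delta$ instead couples runs at $\theta-\delta$ and $\theta+\delta$, that (A1)–(A3) hold, and that $J$ is three times continuously differentiable. The proof of Lemma 3.1 is unchanged when $\theta-\delta$ replaces $\theta$ for the first run. The symmetric difference quotient of $J$ has error $O(\delta^2)$, so the RMSE is $O((N\delta)^{-1/2}+\delta^2)$. Taking $\delta=cN^{-1/5}$ gives the rate $N^{-2/5}$ of Dai (1997, Theorem 3.4(ii)).

*Remark* 3.4. *The exponent.*

Dai (1997, Theorem 3.3) showed that the exponent $1/3$ cannot be increased in general. A simple instance has $\mathcal S=\{0,1\}$, $f(x,t)=x+t^2$, $X_n=\mathbf 1\{\xi_n<\theta\}$, and $Y_n=\mathbf 1\{\xi_n<\theta+\delta\}$, where the $\xi_n$ are independent and uniform on $[0,1)$ and $0<\theta<\theta+\delta<1$. Assumptions (A1)–(A3) hold, and $\sum_{n=1}^N(Y_n-X_n)$ is binomial with parameters $N$ and $\delta$. Hence

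$$\bigl(\operatorname{RMSE}[h^{FD}(N,\delta)]\bigr)^2=\frac{1-\delta}{N\delta}+\delta^2\ge\theta N^{-2/3}$$

for every admissible $\delta$, as is seen by treating $\delta\le N^{-1/3}$ and $\delta>N^{-1/3}$ separately.
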